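# Exact rate of convergence of the minimum eigenvalue for multivariate Gaussian Markov random fields on a lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a Gaussian Markov random field (GMRF) are valid when the minimum eigenvalue of its precision matrix is positive. For a bivariate nearest-neighbor model, Molinaro and Furrer proved that the difference between this eigenvalue and its toroidal counterpart tends to zero, and they estimated the rate by simulation. We consider every translation-invariant precision matrix of finite range, with any number of variables and in any dimension. On a convex domain dilated by $N$, the minimum eigenvalue either reaches its limit or exceeds it by $(c+o(1))N^{-\gamma}$, where $c>0$ and $\gamma\ge2$ is rational. No nondegeneracy assumption is needed. Every rational $\gamma\ge 2$ occurs, already for bivariate fields in the plane. For the model of Molinaro and Furrer, we determine $\gamma$ and $c$ at every parameter value. We also prove the two properties suggested by their simulations for all parameters outside an explicit exceptional set.

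## 1 Introduction

Multivariate data on a lattice are often modeled through a latent Gaussian field with a sparse precision matrix [15]. Sampling and likelihood optimization both require knowing the parameters for which this matrix is positive-definite. A common shortcut is to wrap the lattice around a torus, where the eigenvalues are explicit. Its accuracy depends on how strongly the boundary affects the minimum eigenvalue.

Molinaro and Furrer [12] studied this question for a bivariate field used in the analysis of regional climate projections. Let $Q_n$ be its precision matrix on an $n_1\times n_2$ grid, and let $\widetilde Q_n$ be the toroidal version. Their main theorem states that
$$\lambda_{\min}(Q_n)-\lambda_{\min}(\widetilde Q_n)\to0\qquad(n_1,n_2\to\infty).$$
Their simulations on square grids suggest two further properties. The difference appears to have order $1/(n_1n_2)$. It also appears to be eventually nonnegative, so that the torus does not accept invalid parameters. They propose fields with more variables and larger neighborhoods as further problems.

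Our goal is the exact asymptotic behavior of the minimum eigenvalue in that generality. When the unknowns are ordered by site, the precision matrix is multilevel block-Toeplitz with a matrix-valued symbol. The classical limit theorems [10, 13, 18] concern scalar symbols with a prescribed local form at the minimum. For a multivariate field, the minimum may be attained on a singular set, several eigenvalues may meet there, and the eigenvectors may be discontinuous. We show that a pure power law holds in all of these situations, although its exponent need not be an integer.

Section 2 describes the setting and collects some facts about rescaling. Section 3 states the main theorem, compares it with earlier work, and proves it. Section 4 identifies the possible exponents and treats the model of [12]. Section 5 contains concluding remarks.

## 2 The Model and Preliminary Results

Fix $d,p\ge1$. Let $F_s$, $s\in\mathbb Z^d$, be complex $p\times p$ matrices with $F_{-s}=F_s^*$ and $F_s=0$ for $|s|_\infty>r$. For finite $\Lambda\subset\mathbb Z^d$, set
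$$Q(\Lambda)=(F_{s-s'})_{s,s'\in\Lambda},\qquad F(x)=\sum_sF_se^{is\cdot x},\qquad C=\min_{x\in\mathbb R^d}\lambda_{\min}(F(x)).$$
Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, with $0\in\Omega$. For real $N>0$, we study
$$\delta_N=\lambda_{\min}\big(Q(N\Omega\cap\mathbb Z^d)\big)-C .$$

We write $\langle\zeta\rangle=1+|\zeta|$, $\mathcal B=[-1,1]^d$ and $\mathcal D_N=[-\pi N,\pi N]^d$. The letter $K$ denotes constants independent of $N$, and $\asymp$ means that a ratio lies between two positive constants for large $N$.

An *$N$-sum* is a finite sum $V(\zeta)=\sum_{s\in\mathbb Z^d}v_se^{is\cdot\zeta/N}$ with scalar, vector or matrix coefficients. Its *support* is $\{s:v_s\neq0\}$. It has *degree* at most $m$ if its support lies in $[-m,m]^d$. For a trigonometric polynomial $T$ and $\xi\in\mathbb R^d$, the function $T^{\xi,N}(\zeta)=T(\xi+\zeta/N)$ is an $N$-sum.

By Parseval's identity, for every $\xi$,
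$$\lambda_{\min}(Q(\Lambda))=\min_V\frac{\int_{\mathcal D_N}V^*F^{\xi,N}V}{\int_{\mathcal D_N}|V|^2},\tag{1}$$
where $V$ ranges over the nonzero $\mathbb C^p$-valued $N$-sums supported in $\Lambda$. This eigenvalue is therefore at least $C$. It is invariant under translations of $\Lambda$ and does not increase when $\Lambda$ grows.

For $n=(n_1,\dots,n_d)$ with all $n_j>2r$, let $Q_n$ be the matrix of the box with these side lengths, and let $\widetilde Q_n$ be its periodic version. The spectrum of $\widetilde Q_n$ consists of the eigenvalues of $F(2\pi k_1/n_1,\dots,2\pi k_d/n_d)$, $k\in\mathbb Z^d$. A box with sides $n_j-r$ is unaffected by the wrapping, so $Q_{n-r}$ is a principal submatrix of $\widetilde Q_n$. As in the embedding argument of [12], this gives
$$C\le\lambda_{\min}(\widetilde Q_n)\le\lambda_{\min}(Q_{n-r}).\tag{2}$$

For $\varphi\in C_c^\infty(\mathbb R^d)$, put
$$\hat\varphi(\zeta)=\int\varphi(t)e^{it\cdot\zeta}\,dt,\qquad \hat\varphi_N(\zeta)=N^{-d}\sum_s\varphi(s/N)e^{is\cdot\zeta/N}.$$
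Poisson summation gives $\hat\varphi_N(\zeta)=\sum_k\hat\varphi(\zeta+2\pi Nk)$. Hence, for every $L$,
$$\hat\varphi_N\to\hat\varphi\ \text{ locally uniformly},\qquad|\hat\varphi_N(\zeta)|\le K_L\langle\zeta\rangle^{-L}\ \text{ on }\mathcal D_N.\tag{3}$$

To take limits of $N$-sums of bounded degree, we use the variables
$$z_j=-iN(e^{i\zeta_j/N}-1),\qquad\text{so that}\qquad e^{i\zeta_j/N}=1+iz_j/N .\tag{4}$$
Once $m$ is fixed, an $N$-sum $T$ of degree at most $m$ has a unique representation
$$T(\zeta)=e^{-im(\zeta_1+\dots+\zeta_d)/N}\,T^\flat(z),$$
where $T^\flat$ is a polynomial of degree at most $2m$ in each variable. Fix a norm $\|\cdot\|$ on these polynomials.

**Lemma 1.** *Let $T_N$ be $N$-sums of degree at most $m$, with $N\to\infty$, and let $\mathcal B'\subset\mathbb R^d$ be a cube.*

1. *We have $\|T_N^\flat\|\asymp\max_{\mathcal B'}|T_N|\asymp\|T_N\|_{L^2(\mathcal B')}$. Also, $|T_N(\zeta)|\le K\langle\zeta\rangle^{2md}\|T_N^\flat\|$ on $\mathbb R^d$.*
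2. *The sequence $T_N$ converges uniformly on $\mathcal B'$ if and only if $T_N^\flat$ converges to a polynomial $T$. In that case $T_N\to T$ locally uniformly on $\mathbb C^d$.*

*Proof.* By (4), $T_N(\zeta)-T_N^\flat(\zeta)=O(\|T_N^\flat\|/N)$ on compact subsets of $\mathbb C^d$. For real $\zeta$ we have $|z_j|\le|\zeta_j|$. Both claims follow from the equivalence of norms in finite dimension. ∎

**Lemma 2.** *Let $V_N$ be $N$-sums supported within a bounded distance of $N\overline\Omega$, with $N\to\infty$. Suppose that $\int_{\mathcal D_N}\langle\zeta\rangle^{-L}|V_N|^2$ is bounded for some $L>d$. Then $|V_N|\le K\langle\zeta\rangle^{L/2}$ on $\mathbb R^d$. A subsequence converges locally uniformly on $\mathbb C^d$ to the Fourier transform of a distribution supported in $\overline\Omega$.*

*Proof.* On $\mathcal D_N$ we have $\sum_k\langle\zeta+2\pi Nk\rangle^{-L}\le K\langle\zeta\rangle^{-L}$. By periodicity, the weighted integrals over $\mathbb R^d$ are therefore bounded too.

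Choose $\psi\in C_c^\infty$ equal to $1$ near $\overline\Omega$. For large $N$,
$$V_N(\zeta)=(2\pi)^{-d}\int_{\mathbb R^d}V_N(\eta)\hat\psi(\zeta-\eta)\,d\eta\qquad(\zeta\in\mathbb C^d).$$
The Cauchy–Schwarz inequality gives the stated bound, as well as local bounds on $\mathbb C^d$. Montel's theorem provides a convergent subsequence. It also converges in the sense of tempered distributions on $\mathbb R^d$, which gives the assertion about the support. ∎

## 3 The Main Result

**Theorem 3.** *Let $F$ and $\Omega$ be as in Section 2.*

1. *If $\det(F-CI)$ vanishes identically, then $\delta_N=0$ for all large $N$. Moreover, $\lambda_{\min}(Q_n)=\lambda_{\min}(\widetilde Q_n)=C$ when all $n_j$ are large.*
2. *Otherwise, there are a rational number $\gamma\ge2$, depending only on $F$, and a constant $c=c(F,\Omega)\in(0,\infty)$ such that*
$$\lim_{N\to\infty}N^\gamma\delta_N=c.$$
*If $n_j/N\to\ell_j\in(0,\infty)$ and $\Omega=\prod_j(-\ell_j/2,\ell_j/2)$, then $\lambda_{\min}(Q_n)=C+(c+o(1))N^{-\gamma}$ and*
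$$-o(1)\le N^\gamma\big(\lambda_{\min}(Q_n)-\lambda_{\min}(\widetilde Q_n)\big)\le c+o(1).\tag{5}$$

**Remark 4.** The closest earlier results are the following.

1. Theorem 1 of [12] treats one family with $p=d=2$ and $r=1$, and states convergence without a rate. Convergence of the extreme eigenvalues to the extremes of a matrix-valued symbol is also known in Toeplitz theory; see Miranda and Tilli [11] and Serra [17].
2. Kac, Murdock and Szegő [10] and Parter [13] obtained exact limits for scalar symbols, and Widom [18] did so for convolution operators in several dimensions. These results assume a specified local behavior at the extremum. The idea of rescaling to a continuous variational problem comes from this literature.
3. Serra [16] and Böttcher and Grudsky [2] estimate the order of the minimum eigenvalue from the orders of the zeros of the symbol. The recent paper [1] bounds condition numbers of one-level block-Toeplitz matrices that need not be Hermitian.

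To our knowledge, neither the limit law for arbitrary matrix-valued trigonometric polynomials nor the set of possible exponents (Theorem 9) was known.

The proof starts from eigenvectors along an arbitrary sequence of sizes. We replace them by test vectors described by boundedly many parameters. The existence of such parameters is a semialgebraic condition on $N$, so it extends from a subsequence to all large $N$.

We use three published results.

**(A) Degree bound** (Dubé [4]). For any monomial order, an ideal generated by polynomials of degree at most $D$ has a Gröbner basis whose degrees are bounded in terms of $D$ and the number of variables. Consequently, homogeneous ideals generated in bounded degree in a fixed polynomial ring have only finitely many Hilbert functions.

**(B) Ehrenpreis–Malgrange division.** Let $\Gamma$ be a polynomial matrix, and let $g$ be the Fourier transform of a vector distribution supported in a compact convex set $\Sigma$. Suppose that near every point of $\mathbb C^d$ one can write $g=\Gamma w$ with $w$ holomorphic. Then $g=\Gamma\hat\nu$ for a vector distribution $\nu$ supported in $\Sigma$. This is [8, Theorem 7.6.11], combined with Cartan's Theorem B and the Paley–Wiener–Schwartz theorem.

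**(C) Tarski–Seidenberg and Puiseux** [9, Appendix A.2]. Projections of semialgebraic sets are semialgebraic, and so are the functions obtained by taking infima over their fibers. A positive semialgebraic function on a half-line $(N_0,\infty)$ equals $(a+o(1))N^{-\gamma}$ for some $a>0$ and $\gamma\in\mathbb Q$.

Our first lemma is algebraic. Its proof adapts the weighted-norm division method of Grauert and Hironaka (see [6]).

**Lemma 5.** *Let $A_k$ be nonzero polynomial matrices on $\mathbb C^d$, of fixed size and degree at most $D$. Let $U_k$ be holomorphic vector functions on polydiscs centered at $0$ whose radii tend to infinity. Suppose that $A_kU_k\to g$ locally uniformly.*

*Along a subsequence, there are polynomial matrices $P_k$, of fixed size and bounded degree, such that $A_kP_k$ converges coefficientwise to a polynomial matrix $\Gamma$. On every bounded polydisc, $g=\Gamma w$ for some holomorphic $w$.*

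*Proof.* Replacing $U_k$ by a Taylor polynomial of sufficiently high degree, we may assume that it is a polynomial.

*A limit ideal.* Introduce a variable $y_i$ for each row of $A_k$, and one further variable $z_0$. Let $\mathcal I_k\subset\mathbb C[y,z,z_0]$ be the homogeneous ideal generated by the entries of $z_0^D\,y^\top A_k(z/z_0)$.

By (A) and a diagonal argument, we pass to a subsequence along which the Hilbert function is constant and each graded piece $(\mathcal I_k)_e$ converges in its Grassmannian. The limits $\mathcal I_e$ form a homogeneous ideal $\mathcal I$ with the same Hilbert function.

Use the lexicographic order with $z_0$ last. Take a monic homogeneous Gröbner basis $\Phi^1,\dots,\Phi^J$ of $\mathcal I$, with leading monomials $\mathfrak m_j$. Choose forms $\Phi_k^j\in\mathcal I_k$ of the same degrees with $\Phi_k^j\to\Phi^j$.

Each $\Phi_k^j$ vanishes at $y=0$. At $z_0=1$, its part linear in $y$ has the form $y^\top A_kP_k^j$, where $P_k^j$ is a polynomial vector of degree at most $\deg\Phi^j$. Let $P_k$ have these columns. Then $A_kP_k$ converges to some $\Gamma$.

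*Division with uniform bounds.* Let $b$ be an integer larger than all $\deg\Phi^j$. Give $z_0$ the weight $1$. Give the other variables, in increasing order, the weights $R,R^b,R^{b^2},\dots$, where $R>1$. In this proof, $\|E\|$ is the sum of the absolute values of the terms of $E$, evaluated at these weights.

The monomial $\mathfrak m_j$ is at least $R$ times heavier than every other monomial of $\Phi^j$. For each sufficiently large $R$ and all $k\ge k(R)$, we therefore have
$$\|\Phi_k^j-\mathfrak m_j\|\le\tfrac12\|\mathfrak m_j\|.$$

Let $\mathcal S_e$ be the span of the monomials of degree $e$ divisible by no $\mathfrak m_j$. Sorting the monomials of a form $E$ of degree $e$ writes it as $\sum_jw_j\mathfrak m_j$ plus an element of $\mathcal S_e$, with $\sum_j\|w_j\|\|\mathfrak m_j\|\le\|E\|$. Replacing $\mathfrak m_j$ by $\Phi_k^j$ leaves an error of degree $e$ and norm at most $\|E\|/2$. Iterating on the error gives
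$$E=\sum_jw_j\Phi_k^j+E',\qquad E'\in\mathcal S_e,\qquad\sum_j\|w_j\|\|\mathfrak m_j\|\le2\|E\|.\tag{6}$$
Thus $(\mathcal I_k)_e$ and $\mathcal S_e$ together span the forms of degree $e$. Their dimensions are complementary, because $\dim(\mathcal I_k)_e=\dim\mathcal I_e$. Hence $E'=0$ whenever $E\in\mathcal I_k$.

*Passage to the limit.* Apply (6) to a homogenization of $y^\top A_kU_k$ of degree high enough that it belongs to $\mathcal I_k$. Its norm is bounded in $k$ by Cauchy's estimates, since $z_0$ has weight $1$. Setting $z_0=1$ and taking the part linear in $y$ yields
$$A_kU_k=A_kP_kw^{(k)},$$
with $w^{(k)}$ uniformly bounded on $\{\max_j|z_j|<R\}$. By Montel's theorem, $g=\Gamma w$ on this polydisc. Finally, $R$ can be taken arbitrarily large. ∎

From now until the end of this section, subtract $CI$ from $F$, so that $C=0$. In the next two lemmas we assume $\det F\not\equiv0$. Then $F\succ0$ almost everywhere, and $\delta_N>0$ by (1).

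Fix $\varepsilon>0$. Choose a nonnegative $\chi\in C_c^\infty(\varepsilon\Omega)$ of integral $1$, with support so small that $|\hat\chi|>1/2$ on $\mathcal B$.

**Lemma 6.** *For large $N$, there are $\xi_N\in[-\pi,\pi]^d$ and an $N$-sum $U_N$ supported in $N\Omega$ such that, with $G_N=F^{\xi_N,N}/\delta_N$,*
$$\int_{\mathcal D_N}|\hat\chi_N|^2|U_N|^2=1,\qquad\int_{\mathcal D_N}|\hat\chi_N|^2\,U_N^*G_NU_N\le1+\varepsilon,\tag{7}$$
$$\int_{\mathcal D_N}\langle\zeta\rangle^{-d-1}\,U_N^*(I+G_N)U_N\le K.\tag{8}$$
*Every sequence $N\to\infty$ has a subsequence along which $U_N\to U$ locally uniformly on $\mathbb C^d$. The limit is the Fourier transform of a distribution supported in $\overline\Omega$, and $\int_{\mathbb R^d}|\hat\chi U|^2=1$.*

*Proof.* Let $(u_s)$ be a unit eigenvector for $\delta_N$, and put $u(x)=\sum u_se^{is\cdot x}$. Let $X(\xi),Y(\xi),Z(\xi)$ be the three integrals in (7) and (8), formed with $u^{\xi,N}$ and $F^{\xi,N}/\delta_N$.

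The means of $X$ and $Y$ over $\xi\in[-\pi,\pi]^d$ both equal $\int_{\mathcal D_N}|\hat\chi_N|^2$, which has a positive limit. The mean of $Z$ is bounded. For a small $\kappa>0$ independent of $N$, there is therefore a point $\xi_N$ at which
$$Y+\kappa Z\le(1+\varepsilon)X.$$
We have $X(\xi_N)>0$, since its integrand is a nonnegative, nonzero $N$-sum. Set $U_N=u^{\xi_N,N}/\sqrt{X(\xi_N)}$. The remaining claims follow from Lemma 2, (3) and dominated convergence. ∎

**Lemma 7.** *Every sequence $N\to\infty$ has a subsequence with the following property. There are matrix-valued $N$-sums $P_N$ of fixed size and bounded degree, and polynomial matrices $M$ and $H$, such that*
$$P_N^*P_N\to M,\qquad P_N^*G_NP_N\to H$$
*locally uniformly on $\mathbb R^d$. Moreover, some vector function $\varphi\in C_c^\infty((1+\varepsilon)\Omega)$ satisfies*
$$\int_{\mathbb R^d}\hat\varphi^*M\hat\varphi=1,\qquad\int_{\mathbb R^d}\hat\varphi^*H\hat\varphi\le1+\varepsilon.\tag{9}$$

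*Proof.* Let $\Delta_1,\dots,\Delta_p$ be the leading principal minors of $F$, and put $\Delta_0=1$. Symmetric Gaussian elimination gives, almost everywhere,
$$F=\sum_{j=1}^p\frac{l_j^*l_j}{q_j},\qquad q_j=\Delta_{j-1}\Delta_j.$$
Here $l_j$ is the row vector whose $k$th entry is the minor with rows $1,\dots,j$ and columns $1,\dots,j-1,k$. Both $l_j$ and $q_j$ are trigonometric polynomials, and $q_j>0$ almost everywhere.

After rescaling and normalizing by positive constants, we obtain
$$G_N=\sum_{j=1}^p\frac{l_{j,N}^*l_{j,N}}{q_{j,N}},\qquad\max_{\mathcal B}q_{j,N}=1,$$
with $N$-sums of bounded degree. Multiplying $l_{j,N}$ by a unimodular exponential, we may assume that it is a polynomial in the variables (4). By Lemma 1, $q_{j,N}\le K\langle\zeta\rangle^K$. Along a subsequence, each $q_{j,N}$ converges to a nonzero polynomial $q_{j,\infty}$.

Let $A_N$ be the $2p\times p$ matrix consisting of $I_p$ followed by the rows $l_{j,N}$. Put
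$$W_N=\operatorname{diag}(0,\dots,0,1/q_{1,N},\dots,1/q_{p,N}),$$
so that $G_N=A_N^*W_NA_N$. Off the real zeros of $\prod_jq_{j,\infty}$, the matrices $W_N$ converge locally uniformly to a matrix function $W$.

On $\mathbb R^d$,
$$|A_NU_N|^2\le K\langle\zeta\rangle^K\,U_N^*(I+G_N)U_N.$$
By (8) and Lemma 2, we may assume that $A_NU_N\to g$ locally uniformly on $\mathbb C^d$, where $g$ is the Fourier transform of a distribution supported in $\overline\Omega$. The first $p$ components of $g$ form the function $U$ of Lemma 6.

Now regard $A_N$ and $U_N$ as functions of $z$. The first is a polynomial of bounded degree, and the second is holomorphic for $\max_j|z_j|<N$. Since $\zeta_j=-iN\log(1+iz_j/N)\to z_j$ locally uniformly, their product still converges to $g$. Lemma 5 gives $P_N$ with $A_NP_N\to\Gamma$, and (B) then gives $g=\Gamma\hat\nu$ with $\nu$ supported in $\overline\Omega$.

Set $\varphi=\chi*\nu$. It is smooth and compactly supported in $(1+\varepsilon)\Omega$, and $\Gamma\hat\varphi=\hat\chi g$.

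Let $\Gamma_0$ consist of the first $p$ rows of $\Gamma$. Then $P_N\to\Gamma_0$, so $M=\Gamma_0^*\Gamma_0$ satisfies $\hat\varphi^*M\hat\varphi=|\hat\chi U|^2$. This proves the first part of (9).

Next, $P_N^*G_NP_N\to\Gamma^*W\Gamma$ uniformly on any closed cube avoiding the zeros of $\prod_jq_{j,\infty}$. These are $N$-sums of bounded degree. By Lemma 1, they converge everywhere to a polynomial $H$, which equals $\Gamma^*W\Gamma$ almost everywhere. Hence, almost everywhere,
$$\hat\varphi^*H\hat\varphi=|\hat\chi|^2g^*Wg=\lim|\hat\chi_N|^2\,U_N^*G_NU_N.$$
Fatou's lemma and (7) give the second part of (9). ∎

*Proof of Theorem 3.* Suppose first that $\det F\equiv0$. Then $F$ has a nonzero kernel vector over the field of rational functions of $e^{ix_1},\dots,e^{ix_d}$. Clearing denominators gives a trigonometric polynomial $u\ne0$ with $Fu=0$. Part 1 follows from (1) and (2).

Now let $\det F\not\equiv0$. Fix $\varepsilon>0$ and any sequence of sizes tending to infinity. Lemma 7 provides a subsequence $N_k$, a bound $m$ on the degrees of $P_{N_k}$, and $M,H,\varphi$.

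For $\eta>0$, let $S$ be the set of pairs $(N,t)\in(0,\infty)^2$ with the following property. There are $\xi\in\mathbb R^d$ and a matrix-valued $N$-sum $P$, of the size of $P_{N_k}$ and of degree at most $m$, such that
$$\|(P^*P)^\flat-M\|<\eta,\qquad\|t^{-1}(P^*F^{\xi,N}P)^\flat-H\|<\eta.\tag{10}$$
Here $\flat$ refers to the degree bound $2m+r$, and we use the Euclidean norm of the coefficients.

By (4), these coefficients are rational functions of $N$, $t$, $\cos\xi_j$, $\sin\xi_j$, and the real and imaginary parts of the coefficients of $P$. Thus $S$ is semialgebraic by (C). By Lemmas 1 and 7, it contains $(N_k,\delta_{N_k})$ for large $k$. Its projection on the $N$-axis is unbounded and semialgebraic, so it contains a half-line.

For $(N,t)\in S$, consider $V=P\hat\varphi_N$. For large $N$ it is supported in $(1+\varepsilon)N\Omega$. By (3), (9), (10) and Lemma 1,
$$\int_{\mathcal D_N}|V|^2=1+O(\eta)+o(1),\qquad t^{-1}\int_{\mathcal D_N}V^*F^{\xi,N}V\le1+\varepsilon+O(\eta)+o(1).$$
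The error terms are uniform in $t$, $\xi$ and $P$. Fix $\eta$ sufficiently small. Then (1) gives $\delta_{(1+\varepsilon)N}\le(1+2\varepsilon)t$ whenever $(N,t)\in S$ and $N$ is large.

The semialgebraic function $\tau(N)=\inf\{t:(N,t)\in S\}$ therefore satisfies
$$0<\delta_{(1+\varepsilon)N}\le(1+2\varepsilon)\tau(N),\qquad\tau(N_k)\le\delta_{N_k},$$
for all large $N$ and $k$. By (C), $\tau(N)=(a+o(1))N^{-\gamma}$ with $a>0$ and $\gamma\in\mathbb Q$. Consequently,
$$a\le\liminf_kN_k^\gamma\delta_{N_k}\le\limsup_{N\to\infty}N^\gamma\delta_N\le(1+2\varepsilon)(1+\varepsilon)^\gamma a.\tag{11}$$

At most one exponent makes $\limsup N^\gamma\delta_N$ finite and positive. So $\gamma$ depends neither on $\varepsilon$ nor on the initial sequence. Repeat the argument, starting from a sequence that realizes $\liminf N^\gamma\delta_N$. Then (11) gives
$$\limsup N^\gamma\delta_N\le(1+2\varepsilon)(1+\varepsilon)^\gamma\liminf N^\gamma\delta_N.$$
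Letting $\varepsilon\to0$ shows that the limit $c\in(0,\infty)$ exists.

Any admissible domain lies between two dilates of any other, so $\gamma$ does not depend on $\Omega$. To see that $\gamma\ge2$, choose $\xi$ and a unit vector $v$ with $F(\xi)v=0$. Since $v^*Fv\ge0$, we have $v^*F^{\xi,N}v\le K|\zeta|^2/N^2$. The test function $\hat\chi_Nv$ then gives $\delta_N=O(N^{-2})$.

Finally, for every $\varepsilon\in(0,1)$ and large $N$, suitable translates of the boxes with sides $n_j$ and $n_j-r$ lie between the lattice points of $(1-\varepsilon)N\Omega$ and those of $(1+\varepsilon)N\Omega$. Both minimum eigenvalues are thus $(c+o(1))N^{-\gamma}$, and (2) gives (5). ∎

## 4 Determination of the Rate of Convergence

We first express $\gamma$ through two scalar trigonometric polynomials. The criterion is in the spirit of the Fefferman–Phong uncertainty principle [5]: it tests the symbol on cubes of side comparable to $1/N$.

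**Lemma 8.** *Suppose that $C=0$ and $\det F\not\equiv0$. Put $a=\det F$ and $b=\operatorname{tr}\operatorname{adj}F$, with $b=1$ if $p=1$. Then*
$$\delta_N\asymp\omega(N):=\min_\xi\frac{\max_{\mathcal B}a^{\xi,N}}{\max_{\mathcal B}b^{\xi,N}}.$$

*Proof.* For any $\xi$, use the columns $V_j$ of $\hat\chi_N\operatorname{adj}F^{\xi,N}$ in (1), with $\varepsilon<1$. They satisfy
$$\sum_jV_j^*F^{\xi,N}V_j=|\hat\chi_N|^2a^{\xi,N}b^{\xi,N},\qquad\sum_j|V_j|^2\ge p^{-1}|\hat\chi_N|^2(b^{\xi,N})^2.$$
By Lemma 1 and (3), the first sum has integral at most $K\max_{\mathcal B}a^{\xi,N}\max_{\mathcal B}b^{\xi,N}$. The second has integral at least $K^{-1}(\max_{\mathcal B}b^{\xi,N})^2$. Hence $\delta_N\le K\omega(N)$.

Conversely, $\lambda_{\min}(F)\ge1/\operatorname{tr}F^{-1}=a/b$ almost everywhere. Thus (7) gives
$$\omega(N)\int_{\mathcal B}\frac{a^{\xi_N,N}}{\max_{\mathcal B}a^{\xi_N,N}}\,|U_N|^2\le K\delta_N.$$
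Every sequence of sizes has a subsequence along which the quotient in the integrand tends to a nonzero polynomial and $U_N$ tends to a nonzero entire function. The integral is therefore bounded away from zero. ∎

For $p=1$, the lemma shows that $\gamma$ is the highest order of a zero of $F$, which is an even integer. With two variables, the only restrictions are those of Theorem 3.

**Theorem 9.** *For every rational $\gamma\ge2$, there is a symbol with $p=d=2$ and real coefficients $F_s$ such that, on the $N\times N$ grid,*
$$\lambda_{\min}(Q_n)-\lambda_{\min}(\widetilde Q_n)=(c+o(1))N^{-\gamma},\qquad c>0.$$

*Proof.* Take integers $k\ge1$ and $1\le l\le m$ with $l+m\ge2k$. Put $X=1-e^{ix_1}$, $Y=1-e^{ix_2}$ and
$$F=\begin{pmatrix}|X|^{2k}+|Y|^{2m}&X^k\overline Y^{\,l}\\ \overline X^{\,k}Y^l&|X|^{2k}+|Y|^{2l}\end{pmatrix}.$$
This symbol has real coefficients, is positive-semidefinite, and vanishes at $0$. Hence $\lambda_{\min}(\widetilde Q_n)=C=0$. Moreover,
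$$a=|X|^{4k}+|X|^{2k}|Y|^{2m}+|Y|^{2l+2m},\qquad b=2|X|^{2k}+|Y|^{2l}+|Y|^{2m}.$$

For $\xi\in[-\pi,\pi]^2$, set $u=(|\xi_1|+1/N)^{2k}$ and $v=(|\xi_2|+1/N)^2$. Uniformly in $\xi$, the quotient in Lemma 8 is comparable to
$$\Psi=\frac{u^2+v^{l+m}}{u+v^l}.$$
Let $\sigma=2m/(l+m)\in[1,2)$. If $v^l\le u$, then $\Psi\ge u/2\ge u^\sigma/K$. If $v^l\ge u$, the weighted arithmetic–geometric mean inequality gives
$$\Psi\ge\tfrac12(u^2v^{-l}+v^m)\ge\tfrac12u^\sigma.$$
In both cases $\Psi\ge N^{-2k\sigma}/K$.

For the reverse bound, take $\xi_1=0$ and $v=u^{2/(l+m)}$. This is possible because $l+m\ge2k$, and it gives $\Psi\le2N^{-2k\sigma}$. The exponent is thus $2k\sigma$.

Given $\gamma$, choose $k=\lfloor\gamma/2\rfloor$ and then $l,m$ with $\sigma=\gamma/(2k)$, multiplying both by a large integer if necessary. Theorem 3 completes the proof. ∎

For example, $k=l=1$ and $m=2$ give a field of range $2$ with rate $N^{-8/3}$. The frequency used in the upper bound lies at distance of order $N^{-2/3}$ from the zero of the symbol, outside the usual window of width $1/N$. Similar balances between two scales produce fractional exponents in rotating convection [3] and in Korn's inequality for thin shells [7].

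We now turn to the model of [12], which was introduced in [14]. After the marginal scales are removed, its parameter is $\theta=(\phi,\rho_{11},\rho_{12},\rho_{21},\rho_{22})\in\mathbb R^5$, and its symbol is
$$F(x)=F_0+\sum_{j=1}^2\big(Be^{-ix_j}+B^\top e^{ix_j}\big),\qquad F_0=\begin{pmatrix}1&\phi\\\phi&1\end{pmatrix},\quad B=\begin{pmatrix}\rho_{11}&\rho_{12}\\\rho_{21}&\rho_{22}\end{pmatrix}.$$
Put $D=F_0-CI$ and $h(t)=\frac12D+Be^{-it}+B^\top e^{it}$. Then
$$F(x)-CI=h(x_1)+h(x_2),\qquad h\succeq0,\qquad h''+h=\tfrac12D.\tag{12}$$
The mean of $h$ is $D/2$, so $D\succeq0$, that is, $C\le1-|\phi|$.

Let $\mathcal Z=\{t\in\mathbb R/2\pi\mathbb Z:\det h(t)=0\}$. For $t\in\mathcal Z$, choose a unit vector $v_t\in\ker h(t)$ minimizing $v^*Dv$. With $^+$ denoting the Moore–Penrose inverse, define
$$\alpha_t=\tfrac14v_t^*Dv_t,\qquad\beta_t=\alpha_t-v_t^*h'(t)h(t)^+h'(t)v_t,$$
$$\mu_t=\inf_{\psi\in C_c^\infty(\Omega),\ \|\psi\|_2=1}\ \frac12\int\Big(\alpha_t|(\partial_1-\partial_2)\psi|^2+\beta_t|(\partial_1+\partial_2)\psi|^2\Big).$$

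**Theorem 10.** *Let $\theta\in\mathbb R^5$. If $C=1-|\phi|$, then $\lambda_{\min}(Q_n)=\lambda_{\min}(\widetilde Q_n)=C$ on every grid. If $C<1-|\phi|$, then*
$$\gamma=2,\qquad c=\inf_{t\in\mathcal Z}\mu_t.$$
*In the latter case, take for $\Omega$ the centered unit square, and let $e_N=\lambda_{\min}(Q_n)-\lambda_{\min}(\widetilde Q_n)$ on the $N\times N$ grid. Then $\limsup N^2e_N=c$. If also $\rho_{12}\ne\rho_{21}$ and $\rho_{11}\ne\rho_{22}$, then*
$$\liminf N^2e_N\ge\frac{\pi^2}2\min_{t\in\mathcal Z}(\alpha_t-\beta_t)>0.\tag{13}$$

*Proof.* If $C=1-|\phi|$, a vector supported at one site attains the value $C$. Assume from now on that $D\succ0$, and write $f=\lambda_{\min}(F)-C$.

*The zeros of $f$.* For $v\ne0$, the function $v^*hv$ is a nonnegative trigonometric polynomial of degree at most one with positive mean. It has at most one zero. By (12), the zeros of $f$ are therefore exactly the points $(t,t)$ with $t\in\mathcal Z$.

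If $h(t)$ has rank one, the lowest eigenvalue is simple near $(t,t)$. If $h(t)=0$, positivity gives $h'(t)=0$. Then (12) gives $h(s)=\frac12(1-\cos(s-t))D$, and $v_t$ is a lowest eigenvector everywhere. In both cases, $f$ and a corresponding unit eigenvector $v(x)$, with $v(t,t)=v_t$, are smooth near $(t,t)$.

By (12), $v_t^*h''(t)v_t=2\alpha_t$. Second-order perturbation theory gives $f(t+\eta_1,t+\eta_2)=q_t(\eta)+O(|\eta|^3)$, where
$$q_t(\eta)=\alpha_t|\eta|^2-\tfrac12(\alpha_t-\beta_t)(\eta_1+\eta_2)^2=\tfrac12\alpha_t(\eta_1-\eta_2)^2+\tfrac12\beta_t(\eta_1+\eta_2)^2.$$
We have $0\le\beta_t\le\alpha_t$ and $\alpha_t\ge\lambda_{\min}(D)/4$. Poincaré's inequality along lines of direction $(1,-1)$ shows that $\inf_t\mu_t>0$.

*Upper bound.* Put $\xi=(t,t)$ and
$$P(x)=v_t-i\sum_j(e^{i(x_j-t)}-1)\,\partial_jv(\xi).$$
Then $P(\xi+\eta)=v(\xi+\eta)+O(|\eta|^2)$. So $P^*(F-CI)P$ equals $q_t(\eta)+O(|\eta|^3)$ at $\xi+\eta$. Use $\hat\psi_NP^{\xi,N}$ in (1), with $\psi\in C_c^\infty(\Omega)$. By (3) and Plancherel's theorem, $\limsup N^2\delta_N\le\mu_t$.

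*Lower bound.* Apply Lemma 6 to $F-CI$, along a sequence realizing $\liminf N^2\delta_N$. We may assume that $U_N\to U\neq0$ and $\xi_N\to\xi$. By (7),
$$\int_{\mathcal D_N}N^2f(\xi_N+\zeta/N)\,|\hat\chi_NU_N|^2\le(1+\varepsilon)N^2\delta_N\le K.\tag{14}$$
This forces $f(\xi)=0$, so $\xi=(t,t)$ with $t\in\mathcal Z$. Taylor's formula at $\xi_N$ gives
$$N^2f(\xi_N+\zeta/N)=L_N(\zeta)+q_t(\zeta)+o(1)$$
locally uniformly, with $L_N$ affine.

The sequence $L_N$ is bounded. Otherwise, a subsequence of $L_N/\|L_N\|$ with $\|L_N\|\to\infty$ would tend to a nonzero nonnegative affine function. Such a function is a positive constant, which contradicts (14).

We may thus assume that $L_N\to L$. The nonnegative quadratic polynomial $L+q_t$ attains its minimum at some $\zeta_0$, and is therefore at least $q_t(\zeta-\zeta_0)$. Also, $\hat\chi U$ is the transform of a smooth function compactly supported in $(1+\varepsilon)\Omega$, and translating it by $\zeta_0$ does not change that support. Fatou's lemma gives
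$$(1+\varepsilon)\liminf N^2\delta_N\ge\int q_t(\zeta-\zeta_0)|\hat\chi U|^2\ge(1+\varepsilon)^{-2}\inf_{s\in\mathcal Z}\mu_s.$$
Letting $\varepsilon\to0$ identifies $\gamma$ and $c$.

*The torus.* Fix $t\in\mathcal Z$, and let $d_N=\operatorname{dist}(Nt,2\pi\mathbb Z)\le\pi$. Evaluating $f$ at the nearest diagonal Fourier frequency gives
$$0\le N^2\big(\lambda_{\min}(\widetilde Q_n)-C\big)\le2\beta_td_N^2+o(1).\tag{15}$$
Since $\liminf d_N=0$, we obtain $\limsup N^2e_N=c$.

Write $q_t(\eta)=\beta_t|\eta|^2+\frac12(\alpha_t-\beta_t)(\eta_1-\eta_2)^2$. On the unit square, the one-dimensional Poincaré inequality in the directions $(1,0)$, $(0,1)$ and $(1,-1)$ gives
$$\mu_t\ge2\pi^2\beta_t+\tfrac{\pi^2}2(\alpha_t-\beta_t).$$
By (15), $\liminf N^2e_N\ge c-\mu_t+\frac{\pi^2}2(\alpha_t-\beta_t)$ for every $t\in\mathcal Z$. Letting $\mu_t$ approach $c$ proves the first inequality in (13), with an infimum in place of the minimum.

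*Strict positivity.* Suppose that $\alpha_t=\beta_t$. Since $h\succeq0$, the form $h'(t)$ vanishes on $\ker h(t)$, so $h'(t)v_t$ is orthogonal to this kernel. The definition of $\beta_t$ then forces $h'(t)v_t=0$. By (12), $h(s)v_t=\frac12(1-\cos(s-t))Dv_t$. Comparing coefficients gives
$$Bv_t=-\tfrac14e^{it}Dv_t,\qquad B^\top v_t=-\tfrac14e^{-it}Dv_t.$$

If $\sin t=0$, then $B-B^\top$ is singular, so $\rho_{12}=\rho_{21}$. Otherwise, $v_t$ is an eigenvector of the real matrix $D^{-1}B$ for a nonreal eigenvalue, so $v_t$ and $\overline{v_t}$ are independent. The real matrix $B+B^\top+\frac12(\cos t)D$ annihilates both and hence vanishes. This gives $\rho_{11}=\rho_{22}$.

Under the hypotheses of (13), we thus have $\alpha_t>\beta_t$ on all of $\mathcal Z$. In particular, $h(t)$ has rank one there. So $\alpha_t-\beta_t$ is continuous on the compact set $\mathcal Z$ and has a positive minimum. ∎

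Under the hypotheses of (13), the error $e_N$ is eventually positive and has exact order $1/(n_1n_2)$. These are the two properties observed numerically in [12]. Some hypothesis is necessary: as noted there, the univariate model with positive coupling has a negative error of order $N^{-3}$ on odd square grids.

## 5 Discussion and Outlook

Theorem 3 replaces the convergence statement of [12] by an exact asymptotic law for any number of variables, any finite neighborhood and any dimension. Theorem 9 shows that its description of the exponents is optimal, and that the upper bound in (5) is attained.

These results also locate the boundary of the valid parameter space. In the bivariate model, $Q_n(s\theta)=I+s(Q_n(\theta)-I)$. For $\theta\ne0$ and $s\ge0$, the parameter $s\theta$ is thus valid exactly when $s<1/(1-\lambda_{\min}(Q_n(\theta)))$. If $C<1-|\phi|$, this threshold on the $N\times N$ grid equals
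$$\frac1{1-C}+\frac{c+o(1)}{(1-C)^2N^2},$$
with $c$ given by Theorem 10.

Two limitations remain. For a general symbol, we characterize $\gamma$ and prove that $c$ exists, but we give no formula for $c$. Also, all limits are taken for a fixed symbol. Describing the transition between different exponents, when the parameters vary with the grid, would require further work.
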